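# Extracting Optimal Decision Trees Is Hard Even for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model extraction explains a blackbox classifier by a small decision tree, learned by querying the blackbox on inputs from a simple fitted distribution. We ask whether one can extract a tree whose fidelity is close to the best possible for its size. For uniformly random binary features, this is known to be possible in almost polynomial time. We prove that for continuous features not even quasi-polynomial time suffices, unless NP has randomized quasi-polynomial algorithms. The input distribution is the standard Gaussian. The result holds even if some tree with $s$ leaves has fidelity $1-o(1)$, while the algorithm needs only fidelity $0.51$ and may use $s\cdot 2^{(\log s)^{0.99}}$ leaves. The proof shows that splits in the tails of independent features let a tree commit to a long string, and uses this to make the optimal tree act as the prover in an interactive proof.

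## 1 Introduction

A decision tree is a useful explanation of a complex model only if it is both small and faithful. Bastani, Kim and Bastani (2017) construct such trees by fitting a mixture of axis-aligned Gaussians to the data, sampling from it, and labeling the samples with the blackbox. They prove that their output converges to the greedy tree that infinite data would produce. That tree can be far from the best one. A user would want a stronger guarantee, namely that no tree of the same size explains the model much better.

There is good reason to hope for this guarantee. The standard hardness proofs for optimal trees encode a hard instance in the input distribution, whereas extraction works with a simple, known distribution and can query any point. Moreover, the guarantee is achievable for uniform inputs from $\{0,1\}^d$. There, a tree with $s$ leaves and fidelity within $\epsilon$ of optimal can be found in time $d^{O(\log(s/\epsilon))}$ (Mehta and Raghavan, 2002), and even in time $\tilde O(d^2)\,(s/\epsilon)^{O(\log((\log s)/\epsilon))}$ (Blanc et al., 2021).

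We show that neither algorithm has an analogue for continuous features, under a standard worst-case assumption. For a single standard Gaussian, no quasi-polynomial algorithm can tell a blackbox with a nearly perfect explanation of size $s$ from one for which all substantially larger trees are barely better than guessing. The proof is self-contained and does not use the PCP theorem. A second, simpler theorem allows the output to have any polynomial size, with a weaker bound on the running time.

**Related work.** Hardness results for optimal trees go back to Hyafil and Rivest (1976). The closest are those of Koch, Strassle and Tan (2023, 2024a), who prove that learning decision trees with queries is NP-hard. They also obtain the same size factor as our main theorem. Their distribution is built from a vertex cover instance, and the learner must achieve small error. On the other hand, their targets are exactly small trees, while ours are only very close to small trees. Koch et al. (2024b) raise the question of hardness under natural distributions, for learners without queries. We know of no earlier result that excludes quasi-polynomial time at constant accuracy under any product distribution.

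Known algorithms for non-uniform inputs return larger trees and restrict the blackbox. Ehrenfeucht and Haussler (1989) and Moakhar et al. (2026) require it to be exactly a tree. Blanc, Lange and Tan (2020) allow real-valued features, but require it to be monotone and compete only with balanced trees.

The algebra in our interactive proof is borrowed. It interleaves sumcheck (Lund et al., 1992) with code folding (Ben-Sasson et al., 2018), as in Zeilberger et al. (2024), and it turns sampled symbols into claims for the next round, as in Arnon et al. (2025). Our amplification step is a direct product argument in the spirit of Drucker (2012). What is new is the commitment mechanism, and the way a whole protocol is enforced through size and fidelity alone.

## 2 Problem Formulation

A *decision tree* $T$ over $\mathbb R^d$ has internal nodes labeled by constraints $x_i\le \tau$ and leaves labeled $0$ or $1$. Its *size* is its number of leaves. Its *fidelity* to $f:\mathbb R^d\to\{0,1\}$ is
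$$\Pr_{x\sim\mathcal N(0,I_d)}[T(x)=f(x)].$$
This is the setting of Bastani et al. with one mixture component. Logarithms are in base 2.

**Definition 2.1.** In *weak extraction with size bound $s'$*, a randomized algorithm receives integers $d\le s$ and query access to $f$. It is promised that some tree of size at most $s$ has fidelity at least $0.99$. With probability at least $2/3$, it must output a tree of size at most $s'$ and fidelity at least $0.51$.

An algorithm that comes within $0.48$ of the best fidelity at size $s$ solves this problem with $s'=s$.

We write $\mathsf{BPQP}$ for randomized time $2^{\operatorname{polylog} n}$. The *randomized exponential time hypothesis* (ETH) implies that 3SAT with $n$ clauses has no randomized $2^{o(n)}$-time algorithm (Impagliazzo et al., 2001).

## 3 Hardness of Decision Tree Extraction

We describe the two ideas behind the reduction and then state the results.

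**Size as information.** For a function of many independent blocks, the logarithm of the size of a good tree is governed by the entropy of the leaf that a random input reaches. A split at the median costs one bit of entropy. A split that cuts off a tail of probability $p$ costs only about $p\log(1/p)$ bits. A tree can therefore examine $1/p$ features for $O(\log(1/p))$ bits, although the choice of *which* features to examine can encode about $1/p$ bits. Uniform binary features offer nothing comparable.

**Tail splits as commitments.** Suppose that a tree examines every feature in a block except those in a set $U$. Given what it has seen, the features of $U$ that lie in their tails form a random sample of $U$. The blackbox sees this sample and the tree does not. If $U$ encodes a codeword, the tree has committed to that codeword, and the blackbox can test it at secret positions. We use $O(\log n)$ successive commitments to verify a satisfying assignment of a formula of length $n$.

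**Main results.** Proofs are in Appendix A.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$. There is a deterministic polynomial-time algorithm that maps a 3CNF formula $\psi$ of length $n$ to a function $f:\mathbb R^d\to\{0,1\}$ and an integer $s$ with $\max(n,d)\le s\le 2^{\operatorname{polylog} n}$. The function is given as a Boolean circuit over threshold tests, and $s$ is given in binary. With $\rho=2^{(\log s)^{1-\gamma}}$:*

1. *If $\psi$ is satisfiable, some tree of size at most $s$ has fidelity at least $1-1/\rho$.*
2. *Otherwise, every tree of size at most $\rho s$ has fidelity at most $1/2+1/\rho$.*

**Corollary 3.2.** *Unless $\mathsf{NP}\subseteq\mathsf{BPQP}$, weak extraction with size bound $\rho s$ cannot be solved in time $2^{\operatorname{polylog} s}$. Under randomized ETH, there is $\nu>0$ such that it cannot be solved in time $2^{2^{(\log s)^\nu}}$. Both statements hold even if the blackbox is a decision tree of size at most $s^2$ that is given to the algorithm explicitly.*

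The next theorem permits a larger output. The running time that it excludes is still larger than the time that suffices for uniform binary features.

**Theorem 3.3.** *Under randomized ETH, for every integer $C\ge1$ there is $\nu>0$ such that weak extraction with size bound $s^C$ cannot be solved in time $s^{(\log s)^\nu}$.*

## 4 Discussion

**Sampling and model access.** In Corollary 3.2 the algorithm knows both the distribution and the model. The difficulty therefore cannot be removed by a better sampling strategy, or by inspecting the internals of a tree ensemble.

**The role of depth.** Our hard instances have deep and very unbalanced optimal trees. Depth is necessary. Rounding each threshold to a quantile that is a multiple of $\epsilon/s$ changes fidelity by at most $\epsilon$. Dynamic programming over boxes then finds a nearly optimal tree of depth $r$ in time $(ds/\epsilon)^{O(r)}$. A polylogarithmic bound on depth thus makes extraction quasi-polynomial, while a bound on size alone does not.

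## 5 Conclusion

We have shown that a Gaussian input distribution does not make optimal tree extraction tractable, and that continuous features are much harder than uniform binary ones. Our results concern worst-case blackboxes. They do not cover a blackbox that is *exactly* a tree of size $s$. We also leave open whether the time bound of Corollary 3.2 and the size bound of Theorem 3.3 hold simultaneously.

## A Proofs of Main Results

By padding $\psi$, we assume throughout that $n$ is sufficiently large.

### A.1 Proof Overview

We work with independent bits and pass to Gaussians at the end. Let $\mu$ be a product distribution on bit strings $y$. A *strategy* is a decision tree over these bits that never reads a bit twice. Its *information* $I_S(y)$ is $\log(1/\mu(\text{leaf reached by }y))$. Its *cost* is
$$\operatorname{cost}(S)=\mathbb E[I_S]=\sum_i H(\Pr[y_i=1])\cdot\Pr[S\text{ reads }y_i],$$
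where $H$ is binary entropy. Let $J(y)=\log(1/\mu(y))$, so that $0\le I_S\le J$.

Our main lemma says that the optimal cost is NP-hard to approximate even when it is only polylogarithmic.

**Lemma A.1.** *Given $\psi$, one can compute in polynomial time a product distribution $\mu$ with rational biases, a circuit $G$ with values in $\{0,1\}^4$, and positive integers $c,\Lambda,D\le\operatorname{polylog} n$ such that:*

1. *$\mathbb E[J]\le\Lambda$ and $\mathbb E[e^{(J+16\Lambda)/D}]\le2$.*
2. *If $\psi$ is satisfiable, some strategy computes $G$ exactly with cost at most $c$.*
3. *Otherwise, every strategy $S$ has $\operatorname{cost}(S)+\Lambda\Pr[S\ne G]\ge c+3$.*

Section A.2 turns this gap in cost into a gap in size and fidelity. Section A.3 proves the lemma using an interactive protocol, which is constructed in Appendix B.

### A.2 Proof of Main Theorem

**The blackbox.** A *block* consists of $y\sim\mu$ and sixteen independent uniform *target strings* $r_o\in\{0,1\}^\Lambda$, one for each $o\in\{0,1\}^4$. The value of the block is the parity of $r_{G(y)}$. Let $F$ be the XOR of the values of $N$ independent blocks, and let $d$ be the total number of bits. Set
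$$c^*=c+\Lambda,\qquad s=2^{N(c^*+1)},\qquad \theta=\frac1{12D^2}.$$
Since $\log\rho=(N(c^*+1))^{1-\gamma}$, we can choose an even $N=\operatorname{polylog} n$ with
$$2^{N/2}\ge\max(n,d+1,\rho),\qquad e^{-\theta N/4}\le\frac1{2\rho}.$$

Let $J'=J+16\Lambda$, the information in an entire block. Every random variable $I$ with $0\le I\le J'$ satisfies
$$\mathbb E[e^{\pm\theta I}]\le1\pm\theta\,\mathbb E[I]+3\theta^2D^2\le e^{\theta(\pm\mathbb E[I]+1/4)}.\tag{1}$$
Here we used $e^x\le1+x+x^2e^{|x|}/2$, the bounds $J'^2\le3D^2e^{J'/(2D)}$ and $\theta\le1/(2D)$, and Lemma A.1(1).

**The satisfiable case.** In each block, run the strategy of Lemma A.1(2) and then read $r_{G(y)}$. This computes $F$. Its information is a sum of $N$ independent terms of mean at most $c^*$. By (1) and Markov's inequality, the sum exceeds $N(c^*+\frac12)$ with probability at most $e^{-\theta N/4}$.

Cut each path at its first node of probability less than $2^{-N(c^*+1/2)}$. At most $2^{N(c^*+1/2)}$ internal nodes remain at each depth. The resulting tree has size at most $(d+1)2^{N(c^*+1/2)}\le s$ and error at most $1/(2\rho)$.

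**The unsatisfiable case.** Say that a block is *hit* if all of $r_{G(y)}$ has been read. We first show that every strategy $S$ on one block satisfies
$$\mathbb E\big[\mathbf 1_{\rm hit}\,e^{-\theta I_S}\big]\le e^{-\theta(c^*+11/4)}.\tag{2}$$
Extend $S$ so that it reads every bit, and let $I^*$ be the information accumulated at the moment the block is hit. The left side of (2) is at most $\mathbb E[e^{-\theta I^*}]$.

Let $r_o$ be the first target string to be read completely. For fixed target strings, the reads of $y$ up to that moment, with output $o$, form a strategy $S'$ for $G$. We have
$$I^*\ge I_{S'}+\Lambda+\Lambda\cdot\mathbf 1[o\ne G(y)].$$
Lemma A.1(3) gives $\mathbb E[I^*]\ge c^*+3$, so (2) follows from (1).

For a partial assignment $\pi$ to one block, let $\Phi(\pi)$ be the maximum of $\mathbb E[\mathbf 1_{\rm hit}\,e^{-\theta I_S}\mid\pi]$ over strategies $S$ on the remaining bits. Bits assigned by $\pi$ count as read. Since a strategy may stop at once, $\Phi(\pi)$ is at least the conditional probability that the block is already hit. Since it may instead read a bit $i$, with distribution $\mu_i$, we also have
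$$\Phi(\pi)\ge\sum_{a\in\{0,1\}}\mu_i(a)\,e^{-\theta\log(1/\mu_i(a))}\,\Phi(\pi\cup\{i\mapsto a\}).$$

Now let $T$ be a strategy on all $N$ blocks. At a node with partial assignments $\pi_1,\dots,\pi_N$, the blocks are conditionally independent. By induction from the leaves, using the two inequalities for $\Phi$, the subtree $T'$ at this node has $\mathbb E[\mathbf 1_{\text{all hit}}\,e^{-\theta I_{T'}}\mid\pi_1,\dots,\pi_N]\le\prod_j\Phi(\pi_j)$. Applying this at the root and using (2), we get
$$\Pr\big[\text{all blocks are hit and } I_T\le N(c^*+\tfrac52)\big]\le e^{-\theta N/4}.$$

If $T$ has at most $\rho s\le 2^{N(c^*+2)}$ leaves, a union bound over leaves gives $\Pr[I_T>N(c^*+\frac52)]\le2^{-N/2}$. If some block is not hit, then $F$ is unbiased given the leaf and all the strings $y$. Hence
$$\Pr[T=F]\le\tfrac12+\tfrac12\big(e^{-\theta N/4}+2^{-N/2}\big)\le\tfrac12+\tfrac1{2\rho}.$$

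**From bits to Gaussians.** Let $f(x)$ be $F$ evaluated on the bits $\mathbf 1[x_i>\tau_i]$. By bisection, choose rational $\tau_i$ so that each bit has its intended bias up to $2^{-n}$. This changes the law of the bits by at most $d2^{-n}\le1/(2\rho)$ in total variation. A tree over the bits is also a tree over $x$, which proves part 1.

For part 2, we must show that other thresholds do not help. Independently of the bits, draw $x_i^0$ and $x_i^1$ from $\mathcal N(0,1)$ conditioned on being at most $\tau_i$ and greater than $\tau_i$, respectively. Let the $i$th bit select which of the two is $x_i$. Then $x\sim\mathcal N(0,I_d)$. Once all $x_i^0,x_i^1$ are fixed, a tree over $x$ simplifies to a strategy on the bits with no more leaves. Averaging over these values proves part 2. ∎

**Proof of Corollary 3.2.** Reading all of $y$ computes $G$ at cost at most $\Lambda$, whether or not $\psi$ is satisfiable. Apply the truncation from the satisfiable case to this strategy. In time $\operatorname{poly}(s)$ we obtain a tree $\tilde f$ of size at most $2^{N(2\Lambda+1)}\le s^2$ that differs from $f$ with probability at most $1/\rho$.

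Run the extraction algorithm on $\tilde f$ for its allotted time. Accept if it returns a tree of size at most $\rho s$ whose fidelity, estimated by sampling, exceeds $0.505$. Since $\rho\to\infty$, this decides $\psi$ with bounded error. Since $\log s=\operatorname{polylog} n$, the two time bounds in the corollary become $2^{\operatorname{polylog} n}$ and, for small $\nu$, $2^{n^{o(1)}}$. ∎

### A.3 Proof of Main Lemma

A *probing protocol* uses $2k$ independent random sets $X_{\ell,\beta}\subseteq\Omega$, called *sheets*, where $\ell\in[k]$ and $\beta\in\{0,1\}$. Each sheet contains each point of $\Omega$ independently with probability $p$. At any time, the prover may *probe* a point in a sheet to learn whether it is present.

On a fixed schedule, the prover sends bits $z_1,\dots,z_M$, and the verifier tosses at most $M$ public fair coins. The coins include $\beta_1,\dots,\beta_k$, and the sheets $X_{\ell,\beta_\ell}$ are called *opened*. From the coins and the opened sheets, the verifier computes a formula $\varphi$ with at most $M$ clauses, each having one to three literals. It accepts if $\varphi(z)=1$.

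**Lemma A.2.** *Given $\psi$, one can construct in polynomial time a probing protocol with a polynomial-time verifier and*
$$k,q=\Theta(\log n),\quad \Omega=Q\times\mathbb F_q^2,\quad n^2\le|Q|\le\operatorname{poly}(n),\quad p=k^3/|Q|,\quad M=\operatorname{polylog} n.$$
*Let $Z$ be the total number of never-probed points of $\Omega$ over the $k$ unopened sheets, divided by $|Q|$. Let $\varepsilon=(100kq)^{-2}$.*

1. *If $\psi$ is satisfiable, some deterministic prover probes the opened sheets completely, always has $Z=k$, and is rejected with probability $e^{-\Omega(k)}$.*
2. *Otherwise, every randomized prover that is rejected with probability at most $\varepsilon$ has $\mathbb E[Z]\le k-1/200$.*

We prove this lemma in Appendix B. To use it, we must deal with the fact that a strategy sends no messages and may read its input in any order. We design $G$ so that a cheap strategy must nevertheless behave like a prover.

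**Parameters.** Let $\kappa=|Q|H(p)$, so $k^3\le\kappa\le\operatorname{polylog} n$. Reading all sheets costs $\Delta=2k|\Omega|H(p)=2kq^2\kappa$. Choose integers $W=\operatorname{polylog} n$ and $b=O(\log\log n)$ with
$$W\ge32\Delta/\varepsilon,\qquad 2^b\ge16M^2b^3W,$$
and set $\delta=2^{-5b}$ and $\Lambda=2^{6b}$.

**Construction of $G$.** The input consists of the sheets, as bits of bias $p$, and a collection of gates. A *gate* is a pair $(y^0,y^1)$ of heavy bits. A *heavy bit* is the parity of $W$ fair input bits of its own. There are two kinds of gates.

- For each message bit $z_j$ there is a $b\times b$ grid. Each cell of the grid contains $b$ *OR gates*, each with value $y^0\vee y^1$. The $y^0$ bits in one row form a *line* of the literal $\neg z_j$. The $y^1$ bits in one column form a line of the literal $z_j$. A literal is *lit* if at least one of its $b$ lines has parity 1.
- For each coin there is a *coin gate*. Its value is the *selected* bit $y^a$, where $a$ is the XOR of the values of all OR gates belonging to message bits sent before that coin.

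Distinct lines are disjoint, and each literal is unlit with probability $2^{-b}$. The coin values are independent fair bits, independent of the sheets and the OR gates. They determine which sheets are opened, and together with those sheets they determine $\varphi$. The four outputs of $G$ are:

1. the XOR of the values of all OR gates;
2. the XOR of the values of all coin gates;
3. the parity of the total size of the opened sheets;
4. the bit $\chi$, which is 1 if every clause of $\varphi$ contains a lit literal.

There are $m\le2Mb^3$ gates. Define
$$B=W\big(\#\text{coin gates}+\tfrac32\,\#\text{OR gates}\big),\qquad c_0=B+\Delta-k\kappa,$$
and compute an integer $c\in[c_0+1,c_0+3]$.

For part 1 of the lemma, $\mathbb E[J]=2mW+\Delta\le\Lambda$. Moreover, $J$ is at most a polylogarithmic quantity plus $\log(1/p)$ times the total size of the sheets. That size is binomial with polylogarithmic mean, so a large enough $D=\operatorname{polylog} n$ gives the exponential moment bound.

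**The satisfiable case.** The strategy follows the prover of Lemma A.2(1). To send $z_j=a$, it reads $y^a$ in every gate of the grid, and reads the other bit of a gate only when $y^a=0$. To obtain a coin, it reads the selected bit. The gates cost $B$ in expectation, and the sheets cost $\Delta-k\kappa$.

The strategy now knows $\varphi$ and the first three outputs. If $\varphi(z)=1$ and the $M$ literals it chose are all lit, then $\chi=1$. Otherwise it reads all remaining heavy bits. This adds at most $2mW(2M2^{-b}+e^{-\Omega(k)})\le1$ to the cost, which proves part 2.

**The unsatisfiable case.** The first $W-1$ bits read from a heavy bit are independent of its value, so they can be simulated with private randomness. Since the inequality in part 3 is preserved under averaging, it suffices to consider deterministic strategies that read a heavy bit in one step, at cost $W$.

Suppose that such a strategy $S$ violates part 3. Since $c+3\le B+\Delta\le\Lambda\delta$, we have
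$$\operatorname{cost}(S)<c_0+6\le B+\Delta,\qquad\Pr[S\ne G]\le\delta.$$
We derive a contradiction in three steps.

**Step 1: $S$ certifies every clause.** An OR gate is *resolved* once a 1 has been read in it or both of its bits have been read. Given the reads so far, an unresolved gate has value 0 with probability $1/4$ or $1/2$, independently of the other OR gates. Any XOR of OR gates that includes it therefore takes each value with probability at least $1/4$.

A leaf is *complete* if all OR gates are resolved and all selected bits have been read. At an incomplete leaf, one of the first two outputs is wrong with probability at least $1/4$. Thus the leaf is incomplete with probability at most $4\delta$.

Let $R$ be the number of unread points of $\Omega$ over the opened sheets, and let $\mathcal E$ be the event that one of them is present. A complete leaf determines $R$, and its third output is wrong with probability at least
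$$\tfrac12\big(1-(1-2p)^R\big)\ge\tfrac12\Pr[\mathcal E\mid\text{leaf}].$$
So $\Pr[\text{complete and }\mathcal E]\le2\delta$. At a complete leaf we also have $\Pr[\mathcal E\mid\text{leaf}]\ge pR/(1+pR)\ge R/(2k|\Omega|)$. Using $R\le k|\Omega|$ at incomplete leaves, we get $\mathbb E[R]\le8\delta k|\Omega|$, and hence
$$H(p)\,\mathbb E[R]\le4\delta\Delta\le1.\tag{3}$$

A literal is *certified* if one of its lines has been read completely and has parity 1. A complete leaf determines the formula $\varphi_0$ that equals $\varphi$ when $\mathcal E$ fails. Call the leaf *convincing* if it is complete and every clause of $\varphi_0$ contains a certified literal.

Since $\Pr[\chi=0]\le2M2^{-b}$, the strategy outputs $\chi=0$ with probability at most $2M2^{-b}+\delta$. Consider a complete leaf that outputs $\chi=1$ and is not convincing. Some clause of $\varphi_0$ has no certified literal, so with conditional probability at least $2^{-3b}$ it has no lit literal. In that case, either $\mathcal E$ holds or $S$ errs. Such leaves therefore have total probability at most $3\delta2^{3b}$. Altogether,
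$$\Pr[\text{the leaf is not convincing, or }\mathcal E]\le2M2^{-b}+7\delta+3\delta2^{3b}\le\varepsilon/2.\tag{4}$$

**Step 2: $S$ follows the schedule.** A read is *redundant* if it is made in a resolved OR gate. It is *early* if it is made in a coin gate while an OR gate that determines the selection is unresolved. Let $\mathcal W$ be the event that some read is redundant or early.

Each OR gate is read with probability at least $1-4\delta$. Its first read returns 0 half of the time, and is then followed by a second read unless the leaf is incomplete. So the gate receives at least $\frac32-10\delta$ non-redundant reads in expectation. Each selected bit is read with probability at least $1-4\delta$.

Redundant reads and reads of unselected bits come on top of these. The first early read falls on an unselected bit with conditional probability at least $1/4$. The gates therefore cost at least
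$$B-10\delta mW+\tfrac W4\Pr[\mathcal W]\ge B-1+\tfrac W4\Pr[\mathcal W].\tag{5}$$
It follows that $\Pr[\mathcal W]\le4(\Delta+1)/W\le\varepsilon/4$.

Call a cell *exposed* if all of its $b$ gates are read and each first read returns 0. Some cell is exposed with probability at most $Mb^22^{-b}\le\varepsilon/4$.

**Step 3: $S$ yields a prover.** At any moment, let the *current value* of $z_j$ be 1 if some line of the literal $z_j$ has been read completely, and 0 otherwise.

The prover samples the OR gates and the unselected bits privately. It runs $S$, answering reads of sheets by probes, and uses the verifier's coins as the selected bits. When $S$ reads in a coin gate whose coin has not been tossed, the prover advances the protocol until it is tossed, sending current values for the message bits that fall due. When $S$ halts, the prover finishes the protocol in the same way. The simulated input has law $\mu$.

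By (4) and Step 2, with probability at least $1-\varepsilon$ the leaf is convincing, neither $\mathcal E$ nor $\mathcal W$ occurs, and no cell is exposed. Assume this event. Each $z_j$ is then sent after all gates of its grid are resolved, and the grid is never read again. Every cell retains an unread bit. A row line and a column line together contain all bits of their common cell, so they cannot both have been read completely. Every certified literal is therefore true under $z$. Hence $\varphi(z)=1$, and the verifier accepts.

Lemma A.2(2) now gives $\mathbb E[Z]\le k-1/200$. The sheets cost $\Delta-H(p)\mathbb E[R]-\kappa\,\mathbb E[Z]$. By (3) and (5),
$$\operatorname{cost}(S)\ge c_0-2+\kappa/200>c_0+6,$$
which is a contradiction. ∎

### A.4 Proof of Theorem 3.3

This proof combines a covering reduction in the style of Lund and Yannakakis (1994) with the birthday effect used by Aaronson et al. (2014).

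A *projection game* is a bipartite graph in which each edge $(u,v)$ carries a map $\pi$ from labels of $u$ to labels of $v$. Its value is the largest fraction of edges on which a labeling agrees with the map. We use the theorem of Moshkovitz and Raz (2010), in the form given by Moshkovitz (2015):

> For each constant $\epsilon_0>0$, 3SAT instances of size $n$ reduce in polynomial time to projection games on biregular graphs with $n^{1+o(1)}$ edges, constant degrees and constant alphabets. The value is 1 for satisfiable instances and at most $\epsilon_0$ otherwise.

**A hypergraph.** Let $K=12C$ and $\epsilon_0<1/(128K^2)$. Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves the value and gives a regular graph with $V\le n^{1+o(1)}$ vertices on each side. Taking disjoint copies if needed, assume $V\ge n$.

The nodes of the hypergraph are the pairs (vertex, label). For each edge $(u,v)$ and each set $Y$ of labels of $v$, include the hyperedge
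$$\{(u,\sigma):\pi(\sigma)\in Y\}\cup\{(v,\sigma'):\sigma'\notin Y\}.$$
Delete duplicates and non-minimal hyperedges. All hyperedges are nonempty, and their sizes and the node degrees are at most a constant $h$.

A satisfying labeling is a hitting set of size $2V$. Conversely, a hitting set of size at most $2KV$ gives each vertex a list of labels. Taking $Y$ to be the list of $v$ shows that the lists on every edge contain a consistent pair. On at least half of the edges, both lists have size at most $8K$. Choosing labels at random from the lists shows that the value is at least $1/(128K^2)$. So no such hitting set exists in the unsatisfiable case.

**The blackbox.** Give each node a bit of bias $p=2^{-\lfloor(\log V)/(2h)\rfloor}$. Let $F$ be the parity of the number of hyperedges whose bits are all 1, and let $s=2^{\lceil5pV\log(1/p)\rceil}$.

In the satisfiable case, read the hitting set, and give up if more than $4pV$ ones appear. Otherwise, read the at most $4pVh^2$ bits in hyperedges through those ones, which determines $F$. This tree has error $o(1)$. The logarithm of its size is at most $4pV\log(1/p)+O(pV)\le\log s$.

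In the unsatisfiable case, take a strategy of size at most $s^C$ and consider its nodes at depth $KV$. Those reached after at least $pKV/2$ ones have total probability at most $s^Cp^{pKV/2}=o(1)$. The others have total probability $o(1)$ by a Chernoff bound.

At a leaf of depth less than $KV$, a maximal disjoint family of entirely unread hyperedges has at least $KV/h$ members. Otherwise, its nodes and the nodes already read would form a hitting set of size at most $2KV$. Since degrees are bounded, there is a subfamily of $\Omega(V)$ members such that no hyperedge meets two of them.

Fix all bits outside this subfamily. Then $F$ is an XOR of independent functions, one for each member. Each is nonconstant, because the member is contained in no other hyperedge and so its monomial does not cancel. The bias of $F$ at the leaf is thus at most $(1-2p^h)^{\Omega(V)}=o(1)$. The strategy therefore agrees with $F$ with probability $\frac12+o(1)$.

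Pass to Gaussians and decide satisfiability as in Section A.2. For $\nu=1/(2h)$ we have $(\log s)^{1+\nu}\le n^{1-\nu^2+o(1)}$, so an algorithm running in time $s^{(\log s)^\nu}$ would contradict randomized ETH. ∎

## B Proof of Technical Lemma

In this section, we prove Lemma A.2.

### B.1 The Protocol

**Equations.** Reduce $\psi$ to positive 1-in-3 SAT (Schaefer, 1978), padded to have $t=2^k\ge n$ variables and at most $t$ constraints. Choose a prime $q\in[100k,200k]$ and write $\mathbb F=\mathbb F_q$. Take the equation $w_i^2-w_i=0$ for each variable and $w_i+w_{i'}+w_{i''}-1=0$ for each constraint. Let $\operatorname{res}(w)$ be the vector of their left sides. Then $\psi$ is satisfiable if and only if $\operatorname{res}(w)=0$ for some $w\in\mathbb F^t$.

**A code.** We use a construction of Alon et al. (1992). Let $r$ be least with $q^r\ge2tq$, identify $\mathbb F_{q^r}$ with $\mathbb F^r$, and let $Q=\mathbb F_{q^r}\times\mathbb F^r$. For a vector $w$ of length at most $2t$ and $a=(\xi,\zeta)\in Q$, define
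$$w[a]=\Big\langle\zeta,\ \sum_iw_i\xi^{i-1}\Big\rangle\in\mathbb F.$$
This is linear in $w$. If $w\ne0$, it vanishes on at most a fraction $2t/q^r+1/q\le2/q$ of $Q$.

**Folding.** For a vector $w$ with halves $w^0,w^1$ and for $\alpha\in\mathbb F$, let $w^\alpha=(1-\alpha)w^0+\alpha w^1$. Define subsets of $\Omega=Q\times\mathbb F^2$ by
$$\Gamma(w)=\{(a,w^0[a],w^1[a]):a\in Q\},$$
$$\Gamma_\alpha(w')=\{(a,\sigma_0,\sigma_1):(1-\alpha)\sigma_0+\alpha\sigma_1=w'[a]\}.$$
Then $|\Gamma(w)|=|Q|$, and $\Gamma(w)=\Gamma_\alpha(w^\alpha)\cap\Gamma_{\alpha'}(w^{\alpha'})$ whenever $\alpha\ne\alpha'$.

**Claims.** A *claim* is a triple $(g,u,v)$. A vector $w$ satisfies it if $\sum_i(g_iw_i^2+u_iw_i)=v$. Claims can be combined linearly. The statements "$\operatorname{res}(w)[a]=0$" and "$\omega\in\Gamma_\alpha(w)$" are both claims about $w$. Given a claim and a vector $w$, the polynomial
$$h_w(\alpha)=\sum_i\big(g^\alpha_i(w^\alpha_i)^2+u^\alpha_iw^\alpha_i\big)$$
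has degree at most 3. The vector satisfies the claim exactly when $h_w(0)+h_w(1)=v$.

**Rounds.** Let $\lambda=k^3=p|Q|$ and $\eta=1/(3000k)$. To *draw* from a set $A$, the verifier tosses $\lceil\log|A|\rceil$ coins and reduces modulo $|A|$, so each element has probability at most $2/|A|$. Round $\ell=1,\dots,k+1$ concerns vectors of length $t/2^{\ell-1}$ and has three steps.

1. **Commit.** If $\ell\le k$, the prover sends lists $L_{\ell,0},L_{\ell,1}\subseteq\Omega$ of at most $2\lambda q^2$ points each. If $\ell=k+1$, it sends $w_{k+1}\in\mathbb F$.

2. **Open.** If $\ell=1$, the verifier draws $a\in Q$ and lets $C_1$ be the claim $\operatorname{res}(w)[a]=0$.

   If $\ell>1$, it tosses $\beta=\beta_{\ell-1}$ and draws $2\lambda q^2$ coefficients from $\mathbb F$. Write $X=X_{\ell-1,\beta}$ and $L=L_{\ell-1,\beta}$. It checks that
   $$|X|\le2\lambda q^2,\qquad|X\setminus L|\le(1+\eta)\lambda.$$
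   It assigns the coefficients to the points of $X$ in a fixed order, giving zero to any excess points. It forms $C_\ell$ from $C'_{\ell-1}$ by adding, for each $\omega\in X\setminus L$, the claim "$\omega\in\Gamma_{\alpha_{\ell-1}}(w)$" times the coefficient of $\omega$.

3. **Fold.** If $\ell\le k$, write $C_\ell=(g,u,v)$. The prover sends a polynomial $h$ of degree at most 3. The verifier checks that $h(0)+h(1)=v$, draws $\alpha_\ell\in\mathbb F$, and sets $C'_\ell=(g^{\alpha_\ell},u^{\alpha_\ell},h(\alpha_\ell))$. If $\ell=k+1$, it checks that $w_{k+1}$ satisfies $C_{k+1}$.

The interaction always runs to the end, and the verifier accepts if all checks pass. Messages have fixed lengths, and every bit string is parsed as some legal message.

**The formula $\varphi$.** The messages and coins total $\operatorname{polylog} n$ bits. Fix the coins and the opened sheets. The numbers $v$ can be computed from the messages with $\operatorname{polylog} n$ operations. The vectors $g,u$ are needed only in the last check, when they have length one. Since folding is linear, their final values are affine functions of the indicators $\mathbf 1[\omega\notin L]$ of at most $2k\lambda q^2$ points. The coefficients of these functions can be computed in polynomial time.

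The decision is therefore a circuit of size $\operatorname{polylog} n$ in the messages, and this circuit can be built in polynomial time. Let the prover send its wire values in one last message, padded to a fixed length. Let $\varphi$ be the usual 3CNF stating that these values are correct and that the circuit accepts.

### B.2 Proof of Completeness

Let $w_1$ solve the equations, and let $w_{\ell+1}=w_\ell^{\alpha_\ell}$. In round $\ell\le k$, the prover probes all of $\Omega\setminus\Gamma(w_\ell)$ in both sheets and lists the points it finds, up to the length limit. When a sheet is opened, the prover probes the rest of it, so it always knows the current claim. In the fold step it sends $h_{w_\ell}$. Thus $Z=k$.

The vectors $w_\ell$ are independent of the sheets. By Chernoff bounds, except with probability $4ke^{-\eta^2\lambda/3}=e^{-\Omega(k)}$, every sheet $X_{\ell,\beta}$ has at most $2\lambda q^2$ points, of which at most $(1+\eta)\lambda$ lie in $\Gamma(w_\ell)$. In that case all of its unlisted points lie in $\Gamma(w_\ell)\subseteq\Gamma_{\alpha_\ell}(w_{\ell+1})$. By induction, $w_\ell$ satisfies $C_\ell$ for every $\ell$, and all checks pass. This proves part 1.

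### B.3 Proof of Soundness

Suppose that $\psi$ is unsatisfiable and that the prover is rejected with probability at most $\varepsilon$.

Let $U_{\ell,\beta}$ be the set of points outside $L_{\ell,\beta}$ that have not been probed in sheet $(\ell,\beta)$ just before the open step of round $\ell$. Let $U'_{\ell,\beta}\subseteq U_{\ell,\beta}$ be the corresponding set just before the open step of round $\ell+1$. At either moment, condition on the prover's view and the sheets opened so far. Then $X_{\ell,\beta}$ contains each point of the respective set independently with probability $p$, and $\beta_\ell$ is an independent fair coin.

Call round $\ell\le k$ *tight* if $|U_{\ell,\beta}|\le1.02|Q|$ and $|U'_{\ell,\beta}|\ge0.98|Q|$ for both $\beta$.

**Step 1: Tight executions are usually rejected.** We show that
$$\Pr[\text{the verifier accepts and all rounds are tight}]\le1/4.\tag{6}$$

A vector $w$ is a *candidate* in round $\ell\le k$ if, for some $\beta$,
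$$|U_{\ell,\beta}|\le1.02|Q|\quad\text{and}\quad|\Gamma(w)\cap U_{\ell,\beta}|\ge0.7|Q|.$$
Distinct vectors satisfy $|\Gamma(w)\cap\Gamma(w')|\le2|Q|/q$. So there is at most one candidate for each $\beta$, and at most two in all. The only candidate in round $k+1$ is $w_{k+1}$.

Let $A_\ell$ be the event that some candidate of round $\ell$ satisfies $C_\ell$. Acceptance implies $A_{k+1}$. The candidates of round 1 are fixed before $a$ is drawn and have $\operatorname{res}(w)\ne0$, so $\Pr[A_1]\le8/q$. Since $(8+17k)/q\le1/4$, it suffices to prove
$$\Pr[\neg A_\ell,\ A_{\ell+1},\ \text{round $\ell$ is tight, and the verifier accepts}]\le17/q.\tag{7}$$

Condition on the history just before $\alpha_\ell$ is drawn. We may assume that $A_\ell$ fails, that $h(0)+h(1)=v$, and that $0.98|Q|\le|U_{\ell,\beta}|\le1.02|Q|$ for both $\beta$. Call $\alpha$ *bad* for $\beta$ if some $w'$ satisfies the claim $(g^\alpha,u^\alpha,h(\alpha))$ and
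$$|U_{\ell,\beta}\setminus\Gamma_\alpha(w')|\le0.1|Q|.$$

At most three values are bad for each $\beta$. To see this, suppose that $\alpha\ne\alpha'$ are bad, with witnesses $w',w''$. Let $w$ be the vector with $w^\alpha=w'$ and $w^{\alpha'}=w''$. Then $|\Gamma(w)\cap U_{\ell,\beta}|\ge0.78|Q|$, so $w$ is a candidate. It violates $C_\ell$, and hence $h_w\ne h$. Now take any bad $\alpha$, with witness $w'$. We have $|\Gamma(w)\cap\Gamma_\alpha(w')|\ge0.68|Q|$, so $w'[a]=w^\alpha[a]$ on more than a $2/q$ fraction of $Q$. This forces $w'=w^\alpha$, and so $\alpha$ is a root of $h_w-h$.

Thus $\alpha_\ell$ is bad for some $\beta$ with probability at most $12/q$. Assume that it is not, and condition on the history just before the open step of round $\ell+1$. This fixes the candidates of round $\ell+1$ and determines whether round $\ell$ is tight. Assume that it is tight.

Each candidate $w'$ either violates $C'_\ell$ or satisfies
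$$|U'_{\ell,\beta}\setminus\Gamma_{\alpha_\ell}(w')|\ge0.06|Q|\quad\text{for both }\beta.$$
In the second case, except with probability $e^{-0.06\lambda}$, the opened sheet contains an unlisted point outside $\Gamma_{\alpha_\ell}(w')$. Outside this exception, either the size check fails or $w'$ violates one of the claims that are combined into $C_{\ell+1}$.

If $w'$ violates only $C'_\ell$, then it violates $C_{\ell+1}$. If it violates the claim of a point, then the random coefficient of that point makes it satisfy $C_{\ell+1}$ with probability at most $2/q$. The probability in (7) is therefore at most
$$12/q+2\big(2/q+e^{-0.06\lambda}\big)\le17/q.$$

**Step 2: The prover cannot leave much more unprobed.** Call sheet $(\ell,\beta)$ *loose* if $|U_{\ell,\beta}|>(1+2\eta)|Q|$. A loose sheet is opened with probability $1/2$. Independently, the binomial variable $|X_{\ell,\beta}\cap U_{\ell,\beta}|$ exceeds $(1+\eta)\lambda$ with probability at least $1/2$. If both happen, the verifier rejects. So each sheet is loose with probability at most $4\varepsilon$, and some sheet is loose with probability at most $8k\varepsilon$.

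**Step 3: Bounding $\mathbb E[Z]$.** Let
$$\bar Z=\frac1{2|Q|}\sum_{\ell,\beta}|U'_{\ell,\beta}|.$$
Each list has at most $2\lambda q^2\le\eta|Q|$ points, and $\beta_\ell$ is tossed after the sets $U'_{\ell,\beta}$ are fixed. Hence $\mathbb E[Z]\le k\eta+\mathbb E[\bar Z]$.

We always have $\bar Z\le kq^2$. If no sheet is loose, then $\bar Z\le k(1+2\eta)$. If in addition some round is not tight, then some $|U'_{\ell,\beta}|$ is less than $0.98|Q|$, so $\bar Z\le k(1+2\eta)-0.01$. By (6) and Step 2, this last case has probability at least $\frac34-\varepsilon-8k\varepsilon\ge0.7$. Therefore
$$\mathbb E[Z]\le k+3k\eta+8k^2q^2\varepsilon-0.007\le k-\frac1{200},$$
which proves part 2. ∎
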